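\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathptmx}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbf{E}}
\newcommand\PP{\mathbf{P}}
\newcommand\R{\mathbf{R}}
\newcommand\CC{\mathbf{C}}
\newcommand\ii{\mathrm{i}}
\newcommand\dd{\mathrm{d}}
\newcommand\cT{\mathcal{T}}
\newcommand\cL{\mathcal{L}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cR{\mathcal{R}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{Divergence and Borel summation of the $1/c$ expansion \\ for diluted Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the full expansion in powers of $1/c$ of the Stieltjes transform of the limiting spectrum of Wishart matrices with Bernoulli entries of parameter $c/n$. We find the exact asymptotics of its coefficients: the series diverges factorially in the upper half plane and in the open Marchenko-Pastur bulk. Far enough on the negative axis, its Borel sum nevertheless equals the Stieltjes transform, for every $c>0$. For large $c$, a truncated Borel integral also gives the measure itself, locally in the bulk, up to $e^{-\kappa c^2}$ in total variation. We prove this in the whole open bulk for asymptotically square matrices, and above an explicit point for other aspect ratios. The power $c^2$ is optimal: for every aspect ratio, the singular part of the spectrum gives mass $e^{-\Theta(c^2)}$ to each compact interval of the open bulk.
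\end{abstract}

\section{Introduction}
Let $X_n$ be an $n\times m$ matrix whose entries are independent Bernoulli variables with parameter $c/n$, and let $W_n=c^{-1}X_nX_n^T$. When $n\to\infty$ and $m/n\to\alpha>0$, the empirical spectral measure of $W_n$ converges to a probability law $\mu_{\alpha,c}$, see \cite{BL,V,Noiry}. No closed formula is known for this law, whose atoms are dense in $\R_+$. As $c\to\infty$ it converges to the Marchenko-Pastur law $\mu_\alpha$ \cite{MP}, which has density $\sqrt{(b-x)(x-a)}/(2\pi x)$ on the interval
\[ (a,b)=\big((1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2\big). \]
We call this interval the bulk. The Stieltjes transform has an asymptotic expansion
\begin{equation}\label{eq:series}
S_c(x):=\int\frac{\mu_{\alpha,c}(\dd\lambda)}{\lambda-x}\ \sim\ \sum_{k\geq0}\frac{S^{(k)}(x)}{c^k},\qquad c\to+\infty .
\end{equation}
Noiry \cite{Noiry} computed the first correction $\mu_\alpha^{(1)}$ at the level of moments, and asked whether it describes the measure in a stronger sense.

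The purpose of this paper is to determine what the whole series \eqref{eq:series} says about $\mu_{\alpha,c}$. There is an obvious obstruction: the coefficients are analytic in the bulk, while the measure has atoms everywhere. Our first result (Theorem \ref{thm:bulk}) measures this obstruction. On a compact interval of the bulk, $\mu_{\alpha,c}$ is within $e^{-\kappa c^2}$ in total variation of a measure with analytic density, and the atoms have mass at least $e^{-Cc^2}$.

The terms of the series stop decreasing long before this precision is reached. In Theorem \ref{thm:div} we prove that, for $x$ in the upper half plane or in the bulk,
\[ S^{(k)}(x)=\Gamma\big(k+\tfrac12\big)\Big(C_1\Lambda_1^{-k}+C_2\Lambda_2^{-k}+o(\Lambda^{-k})\Big),\qquad \Lambda=\min(|\Lambda_1|,|\Lambda_2|), \]
with explicit nonzero $C_j(x)$ and $\Lambda_j(x)$. The numbers $\Lambda_1$ and $\Lambda_2$ are analytic continuations of the large deviation costs of a row and of a column with an atypical number of nonzero entries.

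Borel summation goes from the scale $e^{-\Lambda c}$ of the smallest terms to the scale of the atoms. Define
\begin{equation}\label{eq:borel}
B_x(s)=\sum_{k\geq1}S^{(k)}(x)\frac{s^{k-1}}{(k-1)!}.
\end{equation}
For $x\leq-14\max(1,\alpha)$, Theorem \ref{thm:exact} gives the identity
\[ S_c(x)=S^{(0)}(x)+\int_0^\infty e^{-cs}B_x(s)\,\dd s \]
for every $c>0$, including the small values for which $\mu_{\alpha,c}$ is purely atomic. In the bulk, Theorem \ref{thm:sum} states that the same integral, taken in a suitable complex direction and stopped at $|s|=\delta c$, gives $\mu_{\alpha,c}$ locally up to $e^{-\kappa c^2}$ in total variation when $c$ is large. This holds near every point of $(0,4)$ if $\alpha=1$, and near every point of $(1+\alpha-\sqrt{2\alpha},b)$ in general. We do not obtain this last statement in the rest of the bulk when $\alpha\neq1$, and we do not treat the edges.

When $\alpha=1$, the law $\mu_{1,c}$ is the image under $\lambda\mapsto\lambda^2$ of the symmetric limiting spectrum of the Erd\H{o}s-R\'enyi graph $G(n,c/n)$, rescaled by $\sqrt c$. Our results in the bulk therefore apply to that spectrum for $0<|\lambda|<2$. In this setting the $1/c$ expansion goes back to Rodgers and Bray \cite{RB}. Enriquez and M\'enard \cite{EM} established its first two orders for the moments, and Hainzl and de Panafieu \cite{HP} went to higher orders by counting tree walks. Lee and Schnelli \cite{LS} obtained the first correction in a local law when $c$ grows like a power of $n$. For fixed $c$, Arras and Bordenave \cite{AB} proved that the absolutely continuous part has mass tending to $1$ as $c\to\infty$, and Bordiga, Cipolloni and Salvi \cite{BCS} showed that it is present for all $c>1$. To our knowledge, neither the growth of the coefficients, nor their summability, nor the order of the singular mass in the bulk had been established.

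The proofs start from the integral equation of Rodgers and Bray. It was derived rigorously, and solved by contraction far from the spectrum, by Khorunzhy, Shcherbina and Vengerovsky \cite{KSV}; see \cite{V} for the bipartite case. Our main tool is a solution of this equation for \emph{complex} $c$, on contours of length up to $\delta|c|$, which remains valid inside the spectrum (Section \ref{sec:eq}). We glue these solutions with Cauchy's formula, as in the Cauchy-Heine method \cite{Balser}. Reading the large orders from an exponentially small jump is an idea of Bender and Wu \cite{BW}, see also \cite{BH}. The role of vertices of atypical degree was identified in the study of the tails of the spectrum \cite{SC,ADK2}. The separation of typical and atypical neighbours in Section \ref{sec:bulk} is inspired by Alt, Ducatez and Knowles \cite{ADK1}.

\section{An integral equation with complex dilution}\label{sec:eq}
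The ratio $\alpha$ is fixed throughout. The letters $C$ and $\kappa$ denote positive constants which may change from line to line and never depend on $c$.

\subsection{The recursion on the tree}
Rows have type $1$ and columns have type $2$. Put $d_1=\alpha$, $d_2=1$ and $j'=3-j$. Consider the Galton-Watson tree in which a vertex of type $j$ has a Poisson number of children with mean $cd_j$, all of type $j'$, and let $\mathrm A$ be its adjacency operator. For $x\in\CC\setminus\R_+$, let $z$ be the square root of $x$ in the upper half plane $\CC_+$. Let $g_j$ be the diagonal entry of $(c^{-1/2}\mathrm A-z)^{-1}$ at the root, when the root has type $j$.

We use the following consequences of the local convergence of the bipartite graph, see \cite{BL} and \cite[Section 3.1]{Noiry}. One has $\Im g_j>0$ and $|g_j|\leq1/\Im z$. The function $x\mapsto g_1/z$ is the Stieltjes transform of the spectral measure of $\mathrm A^2/c$ at the root, and the mean of this random measure is $\mu_{\alpha,c}$. Finally,
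\begin{equation}\label{eq:rec}
g_j=-\Big(z+\frac1c\sum_{l=1}^{N_j}g_{j',l}\Big)^{-1},
\end{equation}
where $N_j$ is Poisson with mean $cd_j$, the $g_{j',l}$ are copies of $g_{j'}$, and these variables are independent.

Define $\zeta=\zeta(x)$ by
\[ x=\frac{(\zeta+1)(\zeta+\alpha)}{\zeta},\qquad|\zeta|>\sqrt\alpha . \]
For $x\in(a,b)$ we take the limit from above, so that $|\zeta|=\sqrt\alpha$ and $x=1+\alpha+2\Re\zeta$. On $\Omega:=\CC_+\cup(a,b)$ one has $\Im\zeta>0$, and $\zeta$ extends holomorphically across $(a,b)$. The Stieltjes transform of $\mu_\alpha$ is $-1/(\zeta+1)$. The numbers $m_j=-z/(\zeta+d_{j'})$ satisfy $m_j=-(z+d_jm_{j'})^{-1}$ and $m_1m_2=1/\zeta$, and have positive imaginary parts on $\Omega$. With $Z_j=g_j/m_j$, equation \eqref{eq:rec} becomes
\begin{equation}\label{eq:Z}
Z_j=\frac{\zeta}{\zeta+d_j-\Sigma_j},\qquad\Sigma_j=\frac1c\sum_{l=1}^{N_j}Z_{j',l},\qquad S_c(x)=-\frac{\E Z_1}{\zeta+1}.
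\end{equation}

Introduce
\[ J(y)=\sum_{k\geq0}\frac{(-y)^k}{k!\,(k+1)!},\qquad\Psi(w,T)=\frac{1-e^{-w/T}}{w}=\int_0^{1/T}e^{-wt}\,\dd t . \]
One has $|J(y)|\leq e^{2\sqrt{|y|}}$. In terms of the Bessel function, $J(y)=J_1(2\sqrt y)/\sqrt y$, so that $|J|\leq1$ on $\R_+$. Termwise integration gives
\begin{equation}\label{eq:bessel}
\Psi(w,T)=\int J(wv)e^{-Tv}\,\dd v
\end{equation}
along any ray from $0$ on which $\Re(Tv)>0$. Take $T=1/Z_j$ and $v=-\zeta cu$. By the exponential formula for Poisson sums, the functions $\psi_j(w)=\E\Psi(w,1/Z_j)$ satisfy
\begin{equation}\label{eq:RB}
\psi_j(w)=-\zeta c\int J(-\zeta cwu)\exp\Big(cu\big(\zeta+d_j-d_j\psi_{j'}(u)\big)\Big)\dd u,
\end{equation}
whenever the expectation and the integral can be exchanged.

\subsection{Solution on a finite contour}
We now consider \eqref{eq:RB} for its own sake, with $c$ complex and $\zeta$ in a compact subset $\cK$ of $\CC\setminus\{0,\pm\sqrt\alpha\}$. Fix $\tau\in(0,1/2]$. For $R\geq1$, the domain
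\[ D_R=\{w:\ |w|<R,\ \Re w>\tau|w|-1/\tau\} \]
is convex and contains the unit disc. If $w\in D_R$ and $|T-1|\leq\tau/2$, then $\Re(w/T)\geq-1/\tau$ and $|\Psi(w,T)|\leq2e^{1/\tau}$. By Cauchy's estimate, the functions
\[ \Psi_k(w):=\int_0^\infty J(wv)v^ke^{-v}\,\dd v=(-\partial_T)^k\Psi(w,1) \]
satisfy, uniformly in $R$,
\begin{equation}\label{eq:Psik}
|\Psi_k|\leq C\,k!\,(2/\tau)^k\quad\text{on }D_R .
\end{equation}
The first ones are $\Psi_0=(1-e^{-w})/w$, $\Psi_1=e^{-w}$ and $\Psi_2=(2-w)e^{-w}$.

Write $\psi_j=\Psi_0+f_j$. The exponent in \eqref{eq:RB} is then $-ch_j(u)-cd_juf_{j'}(u)$, where
\[ h_j(u)=-(\zeta+d_j)u+d_j(1-e^{-u})=-\zeta u+O(u^2). \]
We call a pair of points $\omega=(\omega_1,\omega_2)$ \emph{admissible} if each $\omega_j$ is the end of a path $\gamma_j$ in $D_R$ which starts at $0$, has length at least $\tau$, and satisfies
\begin{equation}\label{eq:adm}
\Re\big(ch_j(\gamma_j(\ell))\big)\geq\tau|c|\ell,
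\end{equation}
where $\ell$ is the arc length. On the space of pairs of bounded holomorphic functions on $D_R$, with the supremum norm, define
\begin{align*}
(\cT_\omega f)_j(w)&=-\zeta c\int_0^{\omega_j}J(-\zeta cwu)\,e^{-ch_j(u)-cd_juf_{j'}(u)}\,\dd u-\Psi_0(w),\\
(\cT_\infty f)_j(w)&=\Psi\big(w,1-d_jf_{j'}(0)/\zeta\big)-\Psi_0(w).
\end{align*}
The integral does not depend on the choice of a path in $D_R$. In this subsection, constants depend only on $\alpha$, $\cK$ and $\tau$. It is essential that they do not depend on $R$.

\begin{lemma}\label{lem:op}
There are $r_0,\delta_0>0$ such that, if $1\leq R\leq\delta_0|c|$, if $\omega$ and $\omega'$ are admissible and if $\|f\|\leq r_0$, then
\[ \|\cT_\omega f-\cT_{\omega'}f\|\leq Ce^{-\kappa|c|},\qquad\|\cT_\omega f-\cT_\infty f\|\leq\frac C{|c|},\qquad\Big\|(\cT_\omega0)_j-\frac{d_j\Psi_2}{2\zeta^2c}\Big\|\leq\frac C{|c|^2}. \]
\end{lemma}
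\begin{proof}
Fix $j$. Put $\varrho=\tau/(16\max(1,\max_\cK|\zeta|))$ and $\phi=d_j(1-\Psi_0-f_{j'})/\zeta$. Choose $r_0\leq\tau$ such that $d_jr_0\leq\tau/4$, and such that $|\phi(u)|\leq\varrho$ whenever $|u|\leq r_0$ and $\|f\|\leq r_0$. In the variable $v=-\zeta cu$, the integrand is $J(wv)e^{-v}G(v)$, where
\[ G(v)=e^{-v\phi(tv)}=\sum_kG_kv^k,\qquad t=-1/(\zeta c). \]
Let $V=r_0|\zeta c|$. For $|v|\leq V$ one has $|G(v)|\leq e^{\varrho|v|}$. Cauchy's estimate on the circles of radii $k/\varrho$ and $V$ gives
\begin{equation}\label{eq:Gk}
|G_k|\leq(e\varrho)^k/k!\quad(k\leq\varrho V),\qquad|G_k|\leq e^{\varrho V}V^{-k}\quad(k\geq0).
\end{equation}
Hence the polynomial $P(v)=\sum_{k\leq\varrho V}G_kv^k$ satisfies $|P(v)|\leq e^{e\varrho|v|}$ everywhere, and $|G-P|\leq2e^{-\varrho V}$ for $|v|\leq e^{-2}V$. Also, $|J(wv)|\leq e^{R/\varrho+\varrho|v|}$ for $w\in D_R$.

Cut $\gamma_j$ at $\ell_0=e^{-2}r_0$. By \eqref{eq:adm}, the integrand is at most $e^{R/\varrho-\tau|c|\ell/2}$ along the path, so the part $\ell\geq\ell_0$ contributes $O(e^{R/\varrho-\kappa|c|})$. On the first part, $|ch_j(u)-v|\leq\varrho|v|$, by the bound on $\phi$ for $f=0$. Therefore $\Re v\geq15\varrho|\zeta c|\ell$ there. Extend this first part, in the $v$ plane, by a horizontal half line going to $+\infty$. On the resulting path, $\Re v$ is at least $15\varrho$ times the arc length. Replacing $G$ by $P$ on the first part, and then adding the half line, thus costs $O(e^{R/\varrho-\kappa|c|})$. For small $\delta_0$ we obtain, uniformly on $D_R$,
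\begin{equation}\label{eq:poly}
(\cT_\omega f)_j+\Psi_0=\sum_{k\leq\varrho V}G_k\Psi_k+O(e^{-\kappa|c|}).
\end{equation}
The sum does not involve $\omega$, which proves the first estimate.

By \eqref{eq:Psik} and \eqref{eq:Gk}, the $k$-th term of the sum is at most $C2^{-k}$. Now $G_k$ is a polynomial in $t$, and this bound holds for all complex $t$ with $|t|\leq r_0\varrho/k$. By Schwarz's lemma, replacing $G_k(t)$ by $G_k(0)$ changes that term by $O(k2^{-k}|t|)$, and replacing it by $G_k(0)+tG_k'(0)$ changes it by $O(k^22^{-k}|t|^2)$. Since
\[ \sum_{k\geq0}G_k(0)\Psi_k=\sum_{k\geq0}\frac{(-\phi(0))^k}{k!}\Psi_k=\Psi(\cdot,1+\phi(0)), \]
the second estimate follows. If $f=0$, then $\phi(0)=0$ and $\partial_tG|_{t=0}=-d_jv^2/(2\zeta)$. This gives the third one.
\end{proof}

\begin{prop}\label{prop:fix}
After decreasing $\delta_0$, there is $r_1>0$ such that the following holds for $1\leq R\leq\delta_0|c|$ and admissible $\omega,\omega'$.
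\begin{enumerate}
\item[(i)] The map $\cT_\omega$ has a unique fixed point $f^\omega$ in the ball $\|f\|\leq r_1$. Every $f$ in this ball satisfies $\|f-f^\omega\|\leq C\|\cT_\omega f-f\|$.
\item[(ii)] Uniformly on $D_R$,
\begin{equation}\label{eq:eta}
cf^\omega_j(w)=e^{-w}\Big(\eta_j-\frac{d_jw}{2\zeta^2}\Big)+O(|c|^{-1}),\qquad\eta_j:=\frac{\alpha+d_j\zeta}{\zeta(\zeta^2-\alpha)}.
\end{equation}
\item[(iii)] The numbers $F_\omega:=1+f_1^\omega(0)$ satisfy $|F_\omega-F_{\omega'}|\leq Ce^{-\kappa|c|}$. If each $\omega_j$ is joined to $\omega'_j$ in $D_R$ by a path of length at most $R/\tau$ on which $\Re(ch_j)\geq M|c|$, then
\begin{equation}\label{eq:comp}
|F_\omega-F_{\omega'}|\leq\exp\big(CR\sqrt{|c|}-M|c|\big).
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
The differential of $\cT_\infty$ at $0$ is $(\cL f)_j=\zeta^{-1}d_jf_{j'}(0)e^{-w}$. Since $\zeta^2\neq\alpha$, the operator $1-\cL$ has a uniformly bounded inverse, determined by
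\begin{equation}\label{eq:inv}
\big((1-\cL)^{-1}f\big)_j(0)=\frac{\zeta^2f_j(0)+d_j\zeta f_{j'}(0)}{\zeta^2-\alpha}.
\end{equation}
The maps $\cT_\omega$ and $\cT_\infty$ are holomorphic. Lemma \ref{lem:op} and Cauchy's estimate give
\begin{equation}\label{eq:diff}
\|\mathrm D\cT_\omega(f)-\cL\|\leq C\big(\|f\|+|c|^{-1}\big)\qquad\text{for }\|f\|\leq r_0/2.
\end{equation}
For small $r_1$ and large $|c|$, the map $f\mapsto(1-\cL)^{-1}(\cT_\omega f-\cL f)$ is therefore a $\frac12$-contraction of the ball of radius $r_1$. This proves (i), and shows that $\|f^\omega\|\leq C/|c|$. It follows that $(1-\cL)f^\omega=\cT_\omega0+O(|c|^{-2})$, which gives (ii).

For (iii), apply (i) to $f=f^{\omega'}$. The first bound comes from Lemma \ref{lem:op}. For the second, $\cT_\omega f-\cT_{\omega'}f$ is an integral over the connecting paths, on which $|J|\leq\exp(2R\sqrt{|\zeta c|})$ and $|cd_juf_{j'}(u)|\leq CR$.
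\end{proof}

By uniqueness, $F_\omega$ does not change when $R$ increases or $\tau$ decreases, as long as $|c|$ is large enough. For fixed $\omega$ it is a uniform limit of iterates. It is thus continuous in $(c,\zeta)$ where the proposition applies, and holomorphic in the interior of that set.

\subsection{The coefficients of the expansion}
By a \emph{covering} we mean a division of $\{|c|\geq c_0\}$ into finitely many closed sectors, with a pair $\omega$ for each sector, such that Proposition \ref{prop:fix} applies throughout that sector. Coverings exist when $\tau$ is small. Indeed, on the sector $|\arg c-\varphi|\leq\pi/4$ one can use the segment from $0$ to $-\tau e^{-\ii\varphi}|\zeta|/\zeta$, and the same segment works for nearby values of $\zeta$. We call these paths \emph{short}.

Let $F$ be equal to $F_\omega$ in each sector. On each dividing ray, oriented outwards, put $\Delta=F^+-F^-$, where $F^+$ is the value on the side of larger arguments. On the circle $|c|=c_0$, oriented clockwise, put $\Delta=F-1$. Since $F-1=O(1/|c|)$, we can sum Cauchy's formula over the sectors. For $c$ inside a sector, this gives
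\begin{equation}\label{eq:CH}
F(c)=1+\int\frac{\nu(\dd\xi)}{c-\xi},\qquad\nu(\dd\xi)=-\frac{\Delta(\xi)\,\dd\xi}{2\pi\ii}.
\end{equation}
By Proposition \ref{prop:fix} (iii), the measure $|\nu|$ has an exponential moment. Set $F_0=1$ and $F_k=\int\xi^{k-1}\nu(\dd\xi)$ for $k\geq1$. Expanding $1/(c-\xi)$, we get, on every ray interior to a sector and for $|c|\geq2c_0$,
\begin{equation}\label{eq:gevrey}
\Big|F(c)-\sum_{k<N}F_kc^{-k}\Big|=\Big|c^{1-N}\int\frac{\xi^{N-1}\nu(\dd\xi)}{c-\xi}\Big|\leq\frac{C^NN!}{|c|^N},\qquad N\geq1 .
\end{equation}
Two coverings give functions with an exponentially small difference. Hence $F_k$ does not depend on the covering, and it is holomorphic in $\zeta\notin\{0,\pm\sqrt\alpha\}$. We define
\[ S^{(k)}(x)=-\frac{F_k}{\zeta+1}. \]
For small $s$ and for every covering, the series \eqref{eq:borel} converges and
\begin{equation}\label{eq:Bnu}
B_x(s)=-\frac1{\zeta+1}\int e^{s\xi}\,\nu(\dd\xi).
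\end{equation}

\begin{remark}
By \eqref{eq:eta}, $S^{(1)}=-\alpha/(\zeta(\zeta^2-\alpha))$. On $(a,b)$ this gives
\[ \frac1\pi\Im S^{(1)}(x)=\frac{x^2-2(1+\alpha)x+1+\alpha^2}{2\pi\alpha\sqrt{(b-x)(x-a)}}, \]
which is the density of the signed measure $\mu_\alpha^{(1)}$ of \cite{Noiry}.
\end{remark}

\section{The bulk of the spectrum}\label{sec:bulk}
In this section $c$ is real and positive. We write $\|\cdot\|_I$ for the total variation on $I$. All intervals have positive length.

\begin{theorem}\label{thm:bulk}
The expansion \eqref{eq:series} holds for every $x\in\CC_+$. Moreover, let $I\subset(a,b)$ be a compact interval. There are constants $\kappa,C>0$, and functions $\rho_c$ which are holomorphic and uniformly bounded on a fixed complex neighbourhood of $I$, such that for all large $c$
\begin{equation}\label{eq:TV}
\|\mu_{\alpha,c}-\rho_c(x)\,\dd x\|_I\leq e^{-\kappa c^2},
\end{equation}
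and, for all $N\geq1$,
\begin{equation}\label{eq:rhoN}
\sup_{x\in I}\Big|\rho_c(x)-\sum_{k<N}\frac{\Im S^{(k)}(x)}{\pi c^k}\Big|\leq\frac{C^NN!}{c^N}.
\end{equation}
The atomic part and the singular part of $\mu_{\alpha,c}$ both give $I$ a mass between $e^{-Cc^2}$ and $e^{-\kappa c^2}$.
\end{theorem}

\begin{remark}
In particular, $c(\mu_{\alpha,c}-\mu_\alpha)\to\mu_\alpha^{(1)}$ in total variation on $I$. Some restriction on $I$ is necessary for \eqref{eq:TV}, since empty rows create an atom of mass at least $e^{-\alpha c}$ at the origin.
\end{remark}

The reason for the power $c^2$ is that a resonance in the bulk needs a number of order $c$ of atypical neighbours, each of which costs $e^{-\kappa c}$. In the proof, $K$ is either a point of $\CC_+$, or a rectangle $I'+\ii[0,1]$, where $I'\subset(a,b)$ is a compact interval containing $I$ in its interior.

\subsection{Concentration of the resolvent}
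\begin{lemma}\label{lem:conc}
There are $L\geq2$ and $\kappa>0$, and for each $\varepsilon>0$ there is $\kappa_\varepsilon>0$, such that for large $c$, uniformly in $x\in K\cap\CC_+$,
\[ \PP(|Z_j-1|>\varepsilon)\leq e^{-\kappa_\varepsilon c},\qquad\PP(|Z_j|>L)\leq e^{-\kappa c^2}. \]
\end{lemma}
\begin{proof}
Call a child of the root $\varepsilon$-typical if its variable $Z$ satisfies $|Z-1|\leq\varepsilon$. Since $\Im m_j$ is bounded below on $K$, there are $\varepsilon_0\in(0,1)$ and $\kappa_0>0$ such that every $\varepsilon_0$-typical child has $\Im g\geq\kappa_0$. All other terms in \eqref{eq:rec} have nonnegative imaginary part. We can therefore fix $L\geq2\max_K(|\zeta|/\Im\zeta)$ such that
\begin{equation}\label{eq:typ}
\text{if at least $cd_j/4$ children are $\varepsilon_0$-typical, then }|Z_j|\leq L.
\end{equation}
Put $\widetilde Z_j=Z_j\mathbf 1_{|Z_j|\leq L}$ and $y_j=\E\widetilde Z_j-1$. The function $U(x)=\max_j\E\min(|Z_j-1|,1)$ is continuous on $\CC_+$, and $|y_j|\leq(L+1)U(x)$.

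Suppose that $U(x)\leq U_0$, where $U_0\leq\varepsilon_0/2$ is a small constant. The number of $\varepsilon_0$-typical children is then Poisson with mean at least $cd_j/2$. By \eqref{eq:typ}, $\PP(|Z_j|>L)\leq e^{-\kappa c}$. Outside an event of exponentially small probability, $\Sigma_j$ therefore equals $c^{-1}\sum_l\widetilde Z_{j',l}$. By Chernoff's bound for this Poisson sum of bounded variables, for each $\varepsilon>0$,
\begin{equation}\label{eq:chernoff}
\PP\Big(\big|Z_j-(1-d_jy_{j'}/\zeta)^{-1}\big|>\varepsilon\Big)\leq e^{-\kappa_\varepsilon c}.
\end{equation}
Hence $y_j=d_jy_{j'}/\zeta+O(|y_{j'}|^2)+o(1)$, uniformly as $c\to\infty$. The linear part of this system is invertible because $\zeta^2\neq\alpha$. If $U_0$ is small, we conclude that $y_j=o(1)$, and then that $U(x)=o(1)$. For large $c$, the inequality $U(x)\leq U_0$ thus implies $U(x)\leq U_0/2$.

At a fixed point of $K\cap\CC_+$, the $g_j$ are bounded, and $\E g_1\to m_1$ because $\mu_{\alpha,c}\to\mu_\alpha$. The law of large numbers in \eqref{eq:rec} gives $g_2\to m_2$, then $g_1\to m_1$, in probability. So $U\to0$ at this point. By connectedness, $U\leq U_0$ on all of $K\cap\CC_+$ for large $c$, and \eqref{eq:chernoff} proves the first claim.

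For the second, fix $\varepsilon\leq\varepsilon_0$ such that $\varepsilon d_j\leq\Im\zeta$ on $K$ for both $j$. Let $N^0$ be the number of $\varepsilon$-typical children and $N'$ the number of other children. The variable $N'$ is Poisson with mean at most $cd_je^{-\kappa_\varepsilon c}$. For each fixed $t>0$, therefore,
\begin{equation}\label{eq:atyp}
\PP(N'\geq tc)\leq(cd_je^{-\kappa_\varepsilon c})^{tc}\leq e^{-\kappa c^2}.
\end{equation}
Suppose that $|Z_j|>L$. Then $N^0<cd_j/4$ by \eqref{eq:typ}, and $\Im\Sigma_j\geq\Im\zeta/2$ by \eqref{eq:Z}. If no child has $|Z|>L$, then $\Im\Sigma_j\leq\varepsilon d_j/4+LN'/c$, so that $N'\geq c\Im\zeta/(4L)$. On the other hand, the existence of a child with $|Z|>L$ is independent of $N^0$, by Poisson thinning. With $P_*=\max_j\PP(|Z_j|>L)$, we obtain
\[ P_*\leq e^{-\kappa c^2}+Cc\,e^{-\kappa c}P_*, \]
which concludes the proof.
\end{proof}

\subsection{Comparison with the integral equation}
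Let $\cK\subset\CC_+$ be a compact neighbourhood of $\zeta(K)$. Choose $\beta\in(0,\pi/2)$ close to $\pi/2$, and $\kappa_1>0$, such that $-\Re((\zeta+d_j)e^{\ii\beta})\geq4\kappa_1$ on $\cK$. Notice that
\begin{equation}\label{eq:half}
\Re h_j(u)\geq-\Re\big((\zeta+d_j)u\big)\qquad\text{if }\Re u\geq0 .
\end{equation}
Hence, for $\tau\leq\min(\cos\beta,4\kappa_1,1/2)$, for small $\delta$ and for large $c$, the pair $\omega_1=\omega_2=\delta ce^{\ii\beta}$ is admissible with $R=2\delta c$. The function
\[ \widehat S_c(x)=-F_\omega/(\zeta+1) \]
is holomorphic and uniformly bounded on a fixed neighbourhood of $K$.

\begin{lemma}\label{lem:link}
For every such $\tau$ and every small enough $\delta>0$, there is $\kappa>0$ such that, for large $c$ and all $x\in K\cap\CC_+$,
\[ |S_c(x)-\widehat S_c(x)|\leq\frac{e^{-\kappa c^2}}{\Im x},\qquad\Im S_c(x)\geq\Im\widehat S_c(x)-e^{-\kappa c^2}. \]
\end{lemma}
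\begin{proof}
Let $\psi_j(w)=\E\int_0^{\widetilde Z_j}e^{-wt}\dd t$ and $f_j=\psi_j-\Psi_0$. For $\varepsilon\leq\tau$, Lemma \ref{lem:conc} gives
\[ \|f\|\leq\varepsilon e^{1/\tau}+(L+1)e^{LR-\kappa_\varepsilon c}. \]
Choosing first $\varepsilon$ and then $\delta$ small, we get $\|f\|\leq r_1$.

Put $\widetilde T=(\zeta+d_j-c^{-1}\sum_l\widetilde Z_{j',l})/\zeta$. The exponential formula and Fubini's theorem give $(\cT_\omega f)_j+\Psi_0=\E\,\Xi$, where
\[ \Xi(w)=\int J(wv)e^{-\widetilde Tv}\,\dd v,\qquad v=-\zeta ce^{\ii\beta}\ell,\quad0\leq\ell\leq\delta c. \]
Every $\varepsilon$-typical child has $\Re(e^{\ii\beta}Z)\geq0$. With $N'$ the number of other children, we thus have, for all $\ell\geq0$ and $w\in D_R$,
\[ |e^{-\widetilde Tv}|\leq e^{-4\kappa_1c\ell+LN'\ell},\qquad|J(wv)|\leq e^{\kappa_1c\ell+CR}. \]
Consider the event on which $LN'\leq\kappa_1c$ and neither the root nor any child has $|Z|>L$. By Lemma \ref{lem:conc} and \eqref{eq:atyp}, its complement has probability at most $e^{-\kappa c^2}$. On this event $\widetilde T=1/\widetilde Z_j$, and \eqref{eq:bessel} gives
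\[ \Big|\Xi(w)-\int_0^{\widetilde Z_j}e^{-wt}\dd t\Big|\leq Ce^{CR-2\kappa_1\delta c^2}. \]
On the complement, the left side is at most $Ce^{CR+L\delta cN'}$. If $2L\delta<\kappa_\varepsilon$, then
\[ \E e^{2L\delta cN'}\leq\exp\big(cd_je^{(2L\delta-\kappa_\varepsilon)c}\big)\leq2 \]
for large $c$. The Cauchy-Schwarz inequality yields $\|\cT_\omega f-f\|\leq e^{-\kappa c^2}$. By Proposition \ref{prop:fix} (i), $|\E\widetilde Z_1-F_\omega|\leq Ce^{-\kappa c^2}$. Finally,
\[ S_c(x)+\frac{\E\widetilde Z_1}{\zeta+1}=\E\Big[\frac{g_1}{z}\mathbf 1_{|Z_1|>L}\Big]. \]
The right side has nonnegative imaginary part and modulus at most $e^{-\kappa c^2}/\Im x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
By Proposition \ref{prop:fix} (iii), the bound \eqref{eq:gevrey} also holds for the $F_\omega$ which defines $\widehat S_c$. With Lemma \ref{lem:link}, this proves \eqref{eq:series}. It also proves \eqref{eq:rhoN} for
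\[ \rho_c(x)=\frac{\widehat S_c(x)-\overline{\widehat S_c(\bar x)}}{2\pi\ii}. \]

Let $\epsilon=e^{-\kappa c^2}$ be the error in Lemma \ref{lem:link}. By Stieltjes inversion, the measure $\mu'=\mu_{\alpha,c}-(\rho_c-\epsilon)\,\dd x$, restricted to the interior of $I'$, is nonnegative. Let $P_y$ be the Poisson kernel at height $y=\sqrt\epsilon$. The functions $\widehat S_c$ are uniformly Lipschitz on $K$. For $x\in I$ we therefore have
\[ \rho_c(x)+C\sqrt\epsilon\ \geq\ P_y*\mu_{\alpha,c}(x)\ \geq\ P_y*\mu'(x)+\rho_c(x)-C\sqrt\epsilon\log(1/\epsilon). \]
Integrate over $I$. Since $\int_IP_y(x-t)\,\dd x\geq1/3$ for $t\in I$ and small $y$, we get $\mu'(I)\leq\epsilon^{1/3}$. This proves \eqref{eq:TV}, and the upper bound on the singular mass.

For the lower bound, choose an integer $k$ with $k/c\in I$. With probability $e^{-\alpha c}(\alpha c)^ke^{-ck}/k!\geq e^{-Cc^2}$, the root has $k$ children and no grandchildren. The spectral measure of $\mathrm A^2/c$ at the root is then the Dirac mass at $k/c$.
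\end{proof}

\section{Divergence of the expansion}
For $x\in\Omega$, and with the principal logarithm, put
\[ p_j=\log\Big(1+\frac\zeta{d_j}\Big),\qquad\Lambda_j=(\zeta+d_j)p_j-\zeta,\qquad\Theta_j=(\zeta+d_j)\Big(\eta_{j'}p_j+\frac{d_{j'}p_j^2}{2\zeta^2}\Big), \]
where $\eta_j$ is given by \eqref{eq:eta}. We will see that $2\Lambda_j/(\zeta+d_j)\notin\R_+$. Let $\chi_j$ be its square root in $\CC_+$, and let $\Lambda=\min(|\Lambda_1|,|\Lambda_2|)>0$.

\begin{theorem}\label{thm:div}
For every $x\in\CC_+\cup(a,b)$, as $k\to\infty$,
\begin{equation}\label{eq:large}
S^{(k)}(x)=-\frac{\Gamma(k+\frac12)}{\sqrt\pi}\,\frac{\zeta^2}{\zeta^2-\alpha}\Bigg(\sum_{j=1}^2\frac{d_{j'}\,e^{\Theta_j}}{(\zeta+d_j)\chi_j}\,\Lambda_j^{-k}+o(\Lambda^{-k})\Bigg).
\end{equation}
The radius of convergence of $B_x$ is exactly $\Lambda$. In particular, the series \eqref{eq:series} diverges for every $c$.
\end{theorem}

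\begin{remark}
For real $\zeta>0$, the number $\Lambda_j$ is the Cram\'er rate of the event that a Poisson variable with mean $cd_j$ is close to $c(d_j+\zeta)$. This is the degree for which the denominator in \eqref{eq:Z} vanishes when all children have $Z=1$.
\end{remark}

\subsection{Paths of steepest descent}
The \emph{lift} of a direction $\theta$ is the path $u_j^\theta$ defined by $u_j^\theta(0)=0$ and $h_j(u_j^\theta(r))=re^{\ii\theta}$, continued until it meets a critical point of $h_j$. With $Q(u)=u+e^{-u}-1$, one has
\begin{equation}\label{eq:Q}
h_j(u)=\Lambda_j-(\zeta+d_j)Q(u+p_j),\qquad\Lambda_j=(\zeta+d_j)Q(p_j).
\end{equation}
The critical points of $Q$ are the points $2\pi\ii l$, $l\in\mathbf Z$, and $Q$ fixes each of them. Since $Q'(u)=u-Q(u)$, the derivative is large when $u$ is large and $Q(u)$ is bounded. Hence a lift cannot escape to infinity in finite time.

We will use the following properties of $Q$ on the strip $\Pi=\{0<\Im u<\pi\}$, which contains $p_j$:
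\begin{equation}\label{eq:strip}
Q(\R)\subset\R_+,\qquad Q(\R+\ii\pi)\subset\R+\ii\pi,\qquad Q(\Pi)\subset\{\Im<\pi\}\setminus\R_+ .
\end{equation}
The first two are clear. For the last one, $\Im Q(t+\ii y)=y-e^{-t}\sin y<\pi$. If this vanishes with $0<y<\pi$, then $t<0$ and $\Re Q=t+y\cot y-1<0$. In particular, $\chi_j^2=2Q(p_j)\notin\R_+$.

\begin{lemma}\label{lem:lift}
The inverse germ $u_j(s)$ of $h_j$ at $0$ extends holomorphically to a disc centered at $0$ of radius larger than $|\Lambda_j|$, slit along $\Lambda_j[1,\infty)$. Near $\Lambda_j$, it is a holomorphic function of the principal root $\sqrt{1-s/\Lambda_j}$, and
\begin{equation}\label{eq:sqrt}
u_j(s)=-p_j+\chi_j\sqrt{1-s/\Lambda_j}+O(|s-\Lambda_j|).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:Q}, we have to lift by $Q$, starting from $p_j$, the segments issued from $Q(p_j)$. By \eqref{eq:strip}, the lift of the segment $[Q(p_j),0)$ stays in $\Pi$, and it ends at $0$, the only zero of $Q$ in the closed strip.

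Suppose that the lift of a segment reaches $2\pi\ii l$ with $l\neq0$. We claim that this segment is longer than $|Q(p_j)|$. If $l>0$, this follows from $\Im Q(p_j)<\pi$. If $l<0$, the lift first crosses the real line, where $\Im Q=0$. Since $\Im Q$ is affine along the segment and is negative at its end, we get $\Im Q(p_j)\geq0$, and the claim follows again.

Thus $u_j$ continues along rays to every point of the closed disc of radius $|\Lambda_j|$ other than $\Lambda_j$. Near $0$, the function $\sqrt{2Q(u)}=u+O(u^2)$ is a local coordinate, with positive imaginary part in $\Pi$. Inverting it gives \eqref{eq:sqrt}, and the continuation to a slit neighbourhood of $\Lambda_j$. We conclude by compactness.
\end{proof}

\subsection{The jump across a singular direction}
\begin{proof}[Proof of Theorem \ref{thm:div}]
Fix $\sigma>\Lambda$ close enough to $\Lambda$. Call $\theta$ singular if $\Lambda e^{\ii\theta}$ equals $\Lambda_1$ or $\Lambda_2$. By Lemma \ref{lem:lift}, the lifts $u_j^\theta$ are defined on $[0,\sigma]$, with two boundary versions $\theta\pm0$ when $\theta$ is singular. Their arc length up to time $r$ is $O(r)$.

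Divide the circle of directions into small arcs, in such a way that the singular directions are endpoints and no arc has two singular endpoints. In each arc choose a direction $\theta$. If the arc has a singular endpoint, choose this endpoint, approached from inside the arc. When $-\arg c$ lies in the arc, take $\omega_j=u_j^\theta(\sigma)$. For a small $\tau$ and a large fixed $R$, this defines a covering.

Across a nonsingular dividing ray, the endpoints are joined by the image under $u_j$ of a small arc of the circle $|s|=\sigma$. By \eqref{eq:comp}, the jump is $O(e^{-\Lambda'|c|})$ for some $\Lambda'>\Lambda$. These rays and the circle $|c|=c_0$ therefore contribute $o(\Gamma(k+\frac12)\Lambda^{-k})$ to $F_k$.

Now consider a singular ray, $c=\lambda/\Lambda_*$ with $\lambda\to+\infty$ and $\Lambda_*\in\{\Lambda_1,\Lambda_2\}$. Let $\cT^\pm$ and $f^\pm$ be the maps and fixed points on its two sides. The sign $+$ corresponds to the direction $\arg\Lambda_*-0$. Put
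\[ \cR=\cT^+f^+-\cT^-f^+,\qquad\cM=\int_0^1\mathrm D\cT^-\big((1-t)f^-+tf^+\big)\,\dd t. \]
Then $f^+-f^-=\cR+\cM(f^+-f^-)$, and $\|\cM-\cL\|\to0$ by \eqref{eq:diff}. Hence
\begin{equation}\label{eq:jump}
f^+-f^-=\cR+(1-\cM)^{-1}\cM\cR .
\end{equation}

If $\Lambda_j\neq\Lambda_*$, then $\cR_j=0$, and we set $A_j=0$. Otherwise, by \eqref{eq:sqrt}, $\cR_j$ is an integral along a path
\[ u=-p_j+\ii\chi_jt+O(t^2),\qquad-t_0\leq t\leq t_0, \]
on which $ch_j(u)=\lambda(1+t^2)$. By \eqref{eq:eta}, the function $-cd_juf^+_{j'}(u)$ converges uniformly, and its limit equals $\Theta_j$ at $u=-p_j$. In this case set
\[ A_j=-\zeta c\cdot\ii\chi_j\sqrt{\pi/\lambda}\;e^{-\lambda+\Theta_j}. \]
Write $w=-v/(\zeta c)$, so that the kernel is $J(vu)$. Laplace's method gives
\begin{equation}\label{eq:Rj}
\frac{\cR_j(w)}{A_j}\longrightarrow J(-p_jv)\ \text{ locally uniformly in }v,\qquad\Big|\frac{\cR_j(w)}{A_j}\Big|\leq Ce^{2\sqrt{R|v|}}\ \text{ on }D_R.
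\end{equation}

The function $\cR_j$ varies on the scale $1/|c|$, but $\cM$ smooths it. Indeed, with $v=-\zeta cu$ and $u$ running along the lift used by $\cT^-$,
\[ (\cM\cR)_{j'}(w)=\frac{d_{j'}}\zeta\int J(wv)\,v\,\cR_j(u)\,e^{-ch_{j'}(u)}\big(1+O(|u|)\big)\,\dd v. \]
By \eqref{eq:adm}, \eqref{eq:Rj} and dominated convergence, uniformly on $D_R$,
\[ \frac{(\cM\cR)_{j'}(w)}{A_j}\longrightarrow\frac{d_{j'}}\zeta\int_0^\infty J(wv)J(-p_jv)\,ve^{-v}\,\dd v. \]
At $w=0$, the limit equals $d_{j'}\Psi_1(-p_j)/\zeta=d_{j'}(\zeta+d_j)/(d_j\zeta)$. From \eqref{eq:jump} and \eqref{eq:inv} we obtain, up to an error $o(\sqrt\lambda e^{-\lambda})$,
\[ \Delta=A_1+\frac{(\zeta+\alpha)A_1+\alpha\zeta(\zeta+1)A_2}{\zeta^2-\alpha}=\frac{\zeta(\zeta+1)}{\zeta^2-\alpha}\,(A_1+\alpha A_2). \]
Insert this in $F_k=-(2\pi\ii)^{-1}\int\Delta(\xi)\xi^{k-1}\dd\xi$. Since $\int_0^\infty\lambda^{k-1/2}e^{-\lambda}\dd\lambda=\Gamma(k+\frac12)$ and $\chi_j/(2\Lambda_j)=1/((\zeta+d_j)\chi_j)$, we get \eqref{eq:large}. A term with $|\Lambda_j|>\Lambda$ is absorbed by the error.

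It remains to check that the two terms cannot cancel for all large $k$. If $\alpha=1$ they are equal. If $\alpha\neq1$, then $\Lambda_1\neq\Lambda_2$, because
\[ \frac1{\zeta^2}\,\frac{\partial}{\partial d}\Big((\zeta+d)\log\Big(1+\frac\zeta d\Big)-\zeta\Big)=-\int_0^{1/d}\frac{t\,\dd t}{1+t\zeta} \]
has positive imaginary part. In both cases the sum in \eqref{eq:large} is not $o(\Lambda^{-k})$.
\end{proof}

\section{Borel summation}
\subsection{Away from the spectrum}
\begin{theorem}\label{thm:exact}
Let $x\leq-14\max(1,\alpha)$. Then $B_x$ extends to a bounded holomorphic function on a neighbourhood of $\R_+$, and for every $c>0$,
\[ S_c(x)=S^{(0)}(x)+\int_0^\infty e^{-cs}B_x(s)\,\dd s. \]
\end{theorem}
\begin{proof}
Here $\zeta\leq x\leq-14d_j$. For $c\neq0$ with $\Re c\geq0$, we write \eqref{eq:RB} on the ray $c^{-1/2}\R_+$. With $\Phi_j(y)=\psi_j(y/\sqrt c)$, it reads
\[ \Phi_j(y)=|\zeta|\sqrt c\int_0^\infty J(|\zeta|yy')\exp\Big(\sqrt c\,y'\big(\zeta+d_j-d_j\Phi_{j'}(y')\big)\Big)\dd y',\qquad y\geq0. \]
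The kernel is bounded by $1$. If $\|\Phi\|_\infty\leq2$, the real part of the exponent is at most
\[ -\sqrt{|c|}\,y'\Big(\frac{|\zeta|-d_j}{\sqrt2}-2d_j\Big)\leq-\frac{|\zeta|}2\sqrt{|c|}\,y'. \]
The right side of the equation therefore maps the ball of radius $2$ of $C_b(\R_+)^2$ into itself, with Lipschitz constant at most $4\max_jd_j/|\zeta|<1$. Let $\Phi$ be its fixed point and $F_*(c)=\Phi_1(0)$. This function is bounded and continuous, and holomorphic for $\Re c>0$.

For real $c>0$, the $g_j$ and $m_j$ are purely imaginary, and $0<Z_j\leq\zeta/(\zeta+d_j)\leq2$. Fubini's theorem applies in \eqref{eq:RB}, and the true $\psi_j$ are bounded by $2$ on $\R_+$. By uniqueness, $F_*(c)=\E Z_1$.

We next compare $F_*$ with the solutions of Section \ref{sec:eq}. The right side of \eqref{eq:RB} extends $\psi_j$ to an entire function. In the variable $v$, the integrand is bounded by $e^{2\sqrt{|wv|}-|v|/2}$, so these functions form a normal family. By dominated convergence, any limit as $|c|\to\infty$ satisfies
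\[ \psi_j=\Psi(\cdot,T_j),\qquad T_j=1+d_j\big(1-\psi_{j'}(0)\big)/\zeta. \]
Here $|T_j-1|\leq3/14$, whence $|1-\psi_j(0)|=|1-1/T_j|\leq|1-\psi_{j'}(0)|/11$. Thus $T_j=1$, and $f=\psi-\Psi_0$ tends to $0$ on $D_1$. For small $\tau$, the initial segment of length $\tau$ of the ray is admissible, and the rest of the ray contributes $O(e^{-\kappa|c|})$ to the integral. By Proposition \ref{prop:fix} (i) and (iii), $F_*$ differs from the solutions with short paths by $O(e^{-\kappa|c|})$.

Apply Cauchy's formula as in \eqref{eq:CH}, using $F_*$ on the whole right half plane, and short paths on $\{\Re c\leq0,\ |c|\geq c_0\}$. We get
\[ F_*(c)=1+\int\frac{\nu(\dd\xi)}{c-\xi}\qquad\text{for }\Re c>0, \]
where $\nu$ is carried by $\{\Re\xi\leq0\}$ and $|\nu|$ has an exponential moment. The asymptotic expansion is unchanged, so \eqref{eq:Bnu} holds for this $\nu$. It gives the bounded continuation of $B_x$ near $\R_+$. The identity follows from Fubini's theorem.
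\end{proof}

\subsection{Inside the bulk}
Put $x_*=0$ if $\alpha=1$, and $x_*=1+\alpha-\sqrt{2\alpha}$ otherwise.

\begin{theorem}\label{thm:sum}
Every point of $(x_*,b)$ lies in the interior of a compact interval $I\subset(a,b)$ for which there is $\theta\in(-\pi/2,\pi/2)$ with the following properties.
\begin{enumerate}
\item[(i)] For $x\in I$, the function $B_x$ continues analytically along $e^{\ii\theta}\R_+$, and $|B_x(s)|\leq Ce^{C|s|^2}$ on this ray.
\item[(ii)] For every small enough $\delta>0$ there is $\kappa>0$ such that, for large $c$, the function
\[ \rho_c^{\mathrm B}(x)=\frac1\pi\Im\Big(S^{(0)}(x)+\int_0^{\delta ce^{\ii\theta}}e^{-cs}B_x(s)\,\dd s\Big) \]
satisfies $\|\mu_{\alpha,c}-\rho_c^{\mathrm B}(x)\,\dd x\|_I\leq e^{-\kappa c^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $\rho_c^{\mathrm B}$ is built from the coefficients $S^{(k)}(x)$ alone. By the lower bound on the atoms in Theorem \ref{thm:bulk}, no density can achieve an error smaller than $e^{-Cc^2}$.
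\end{remark}

We first choose the direction. Call $\theta\in\R$ \emph{regular} at $x\in(a,b)$ if, for $j=1,2$, the lift $u_j^\theta$ never meets a critical point and $\liminf_{r\to\infty}\Re u_j^\theta(r)/r>0$.

This is an open condition on $(x,\theta)$. Indeed, it implies that $-e^{\ii\theta}/(\zeta+d_j)$ has positive real part. On a half plane $\{\Re u\geq M\}$ with $M$ large, the velocity $e^{\ii\theta}/h_j'(u)$ of the lift is close to this number. For nearby parameters the lift enters this half plane, by continuity, and then stays in it. The same argument shows that, uniformly on a compact set of regular pairs,
\begin{equation}\label{eq:reg}
|\partial_ru_j^\theta(r)|\leq C,\qquad|\partial_\theta u_j^\theta(r)|\leq Cr,\qquad\Re u_j^\theta(r)\geq r/C-C.
\end{equation}

\begin{lemma}\label{lem:reg}
At every $x\in(x_*,b)$ there is a regular direction in $(-\pi/2,\pi/2)$.
\end{lemma}
\begin{proof}
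Let $q=1+\zeta/d_j=|q|e^{\ii\varphi}$. We will use the following inequality: if $\Re q\geq0$, then
\begin{equation}\label{eq:pos}
\frac{\Re\Lambda_j+\pi\Im\zeta}{d_j}=1+|q|(\log|q|-1)\cos\varphi+(\pi-\varphi)|q|\sin\varphi>0,
\end{equation}
because $t(\log t-1)\geq-1$ for $t>0$.

Suppose first that $x>1+\alpha-\sqrt{2\alpha}$, that is, $0<\arg\zeta<3\pi/4$. By openness, it is enough to show that $-\pi/2$ is regular. The lift satisfies $\Re h_j=0$, and it starts in the direction $\ii/\zeta$, inside the sector $\{-\pi/4<\arg u<\pi/2\}$. It cannot leave this sector, because for $t>0$,
\begin{align*}
\Re h_j(\ii t)&=t\Im\zeta+d_j(1-\cos t)>0,\\
\Re h_j((1-\ii)t)&=-t(\Re\zeta+\Im\zeta)-d_j(t-1+e^{-t}\cos t)<0.
\end{align*}
The critical points are $-p_j+2\pi\ii l$. The number $p_j=\int_0^1\zeta\,\dd t/(d_j+t\zeta)$ has its argument in $(0,3\pi/4)$, so those with $l\leq0$ are outside the sector. If one with $l\geq1$ is in the sector, then $|q|<1$. As $\Re q+\Im q>1$, this forces $\Re q>0$. At that critical point, $\Re h_j=\Re\Lambda_j+2\pi l\Im\zeta>0$ by \eqref{eq:pos}. The lift therefore meets no critical point. Since $e^{-u}$ is bounded in the sector, the lift equals $\ii r/(\zeta+d_j)+O(1)$, whose real part grows linearly.

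Suppose now that $\alpha=1$ and $3\pi/4\leq\arg\zeta<\pi$. The two types coincide. One has $|q|<1$ and $\Re(1/q)=1/2$, so that $\Re Q(p_j)=\log|q|-1/2<0$. Take $\theta=\arg(\Lambda_j-\ii\pi q)$, which lies in $(-\pi/2,\pi/2)$ by \eqref{eq:pos}. By \eqref{eq:Q}, we have to lift by $Q$ the ray from $Q(p_j)$ through $\ii\pi$. By \eqref{eq:strip}, the lift stays in $\Pi$ until it reaches the point $t+\ii\pi$ with $t=1+e^{-t}>0$. From then on, $\Re Q$ is positive and grows linearly. All critical points of $Q$ lie on the imaginary axis, where $\Re Q\leq0$. The lift thus stays in the open right half plane, where $Q(u)=u+O(1)$, and $\theta$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Take $\theta$ from Lemma \ref{lem:reg}. Choose $I$ and $0<\varepsilon<\min(\pi/8,\pi/2-|\theta|)$ such that all directions in $[\theta-\varepsilon,\theta+\varepsilon]$ are regular at all points of $I$. Fix $\varphi\neq0$ with $|\varphi+\theta|\leq\pi/8$. For each $\sigma\geq1$ we build a covering as follows:
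\begin{itemize}
\item for $\varphi\leq\arg c\leq\pi/2-\theta$, take $\omega_j=u_j^{\theta-\varepsilon}(\sigma)$;
\item for $-\pi/2-\theta\leq\arg c\leq\varphi$, take $\omega_j=u_j^{\theta+\varepsilon}(\sigma)$;
\item on the remaining half plane, take short paths.
\end{itemize}
By \eqref{eq:reg}, these pairs are admissible with a fixed small $\tau$ and with $R=C\sigma$. We may thus take $c_0=C_0\sigma$, where $C_0$ is a large constant. In what follows, the constants $C$ are independent of $\sigma$ and of $x\in I$.

On the ray $\arg c=\varphi$, the endpoints are joined by the paths $\theta'\mapsto u_j^{\theta'}(\sigma)$, along which $\Re(ch_j)\geq\sigma|c|/\sqrt2$. By \eqref{eq:comp}, $|\Delta(\xi)|\leq e^{-\sigma|\xi|/2}$ on this ray if $C_0$ is large. On every other dividing ray, $\Re(\xi e^{\ii\theta})\leq0$ and $|\Delta(\xi)|\leq Ce^{-\kappa|\xi|}$. The circle carries a bounded mass of $|\nu|$. For $s$ within a small fixed distance of the segment $[0,\sigma e^{\ii\theta}/4]$, we therefore have
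\begin{equation}\label{eq:expmom}
\int|e^{s\xi}|\,|\nu|(\dd\xi)\leq Ce^{C_0\sigma^2}.
\end{equation}
Since $\sigma$ is arbitrary, \eqref{eq:Bnu} proves (i).

Now let $c>0$ be large and take $\sigma=4\delta c$, with $\delta$ so small that $c\geq2c_0$. The point $c$ lies in one of the first two sectors, at distance at least $1$ from the support of $\nu$. With $s_*=\delta ce^{\ii\theta}$, formulas \eqref{eq:CH} and \eqref{eq:Bnu} give
\[ -\frac{F(c)}{\zeta+1}-S^{(0)}(x)-\int_0^{s_*}e^{-cs}B_x(s)\,\dd s=-\frac{e^{-cs_*}}{\zeta+1}\int\frac{e^{s_*\xi}}{c-\xi}\,\nu(\dd\xi). \]
By \eqref{eq:expmom}, this is at most $C\exp(-\delta c^2\cos\theta+16C_0\delta^2c^2)$ in modulus, hence at most $e^{-\kappa c^2}$ for small $\delta$.

It remains to compare $-F(c)/(\zeta+1)$ with the function $\widehat S_c$ of Section \ref{sec:bulk}, defined with the same small $\tau$ and $\delta$. Both endpoints $u_j^{\theta\pm\varepsilon}(\sigma)$ and $\delta ce^{\ii\beta}$ satisfy
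\[ \Re u\geq0,\qquad-\Re\big((\zeta+d_j)u\big)\geq\kappa c. \]
These conditions are convex, and so is $D_R$. By \eqref{eq:half}, $\Re h_j\geq\kappa c$ on the segment between the two endpoints. By \eqref{eq:comp}, the two functions differ by at most $\exp(Cc^{3/2}-\kappa c^2)$. Thus $|\rho_c^{\mathrm B}-\rho_c|\leq e^{-\kappa c^2}$ on $I$, and \eqref{eq:TV} proves (ii).
\end{proof}

\begin{remark}
The proof works near every $x\in(a,b)$ which has a regular direction in $(-\pi/2,\pi/2)$. For $\alpha\neq1$ and $x$ close to $a$, we expect that exponentially small terms must be added to the Borel sum in order to recover $\rho_c$. We do not prove this. Theorems \ref{thm:bulk} and \ref{thm:div} hold in the whole bulk.
\end{remark}

\end{document}
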